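# MISMATCHED DIFFERENCE FILTERS AND THE LIMITS OF LOCAL PRECONDITIONING FOR COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differences of order $\tau$ precondition the covariance matrix of a process whose spectral density decays like $|\omega|^{-2\tau}$. This paper determines what local preconditioning can achieve at other rates, for spectral densities comparable to $(1+\|\omega\|)^{-\alpha}$ and sites in a bounded domain. On a line, suppose $\alpha$ is not an odd integer and let $2\tau$ be the nearest even integer. For the worst placement of $n$ sites, the best preconditioner of bandwidth $w\ge\tau$ leaves a condition number of exact order $(n/w)^{|\alpha-2\tau|}$, and a rescaled difference filter attains this order. For odd $\alpha$ the worst case is infinite for each fixed $n\ge(\alpha+3)/2$, unless the band is the whole matrix. In any dimension, if $\alpha$ is not an even integer and the sites fill a cube finely enough relative to $\rho$, the optimal order for preconditioners of range $\rho$ is $\rho^{-2\theta(1-\theta)}$, where $\theta$ is the fractional part of $\alpha/2$. For the correlation matrix of fractional Brownian increments, the worst-case condition number is found with its asymptotic constant.

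**Key words.** Condition number, preconditioner, divided difference, fixed-domain asymptotics, fractional Brownian motion

## 1. Introduction

Likelihood calculations for large Gaussian data sets rely on iterative solves with a covariance matrix. The condition number governs the cost of these solves, and it also bounds the statistical loss caused by randomized trace estimation [18]. Stein, Chen, and Anitescu [17] showed that differencing can keep it bounded. On a line, scaled first and second differences do so for spectral densities decaying like $\omega^{-2}$ and $\omega^{-4}$, however the sites are spaced. On a grid, powers of the discrete Laplacian do so when the decay exponent is a multiple of four.

An exponent estimated from data will seldom take these values. Experiments in [17, §5] with exponents 3 and 5 show that differencing still helps, although the condition number grows. This suggests a question. *When the order of the filter does not match the exponent, is there still a bound that ignores the spacing of the sites, and could another local filter do better?*

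Let $Z$ be a stationary random field on $\mathbb R^d$ with spectral density
$$f(\omega)\asymp(1+\|\omega\|)^{-\alpha},\qquad \alpha>d. \tag{1.1}$$
This covers every Matérn model. Let $K$ be the covariance matrix of $Z$ at distinct sites $x_1,\dots,x_n\in[0,T]^d$. Constants implied by $\lesssim$ and $\asymp$ depend only on $f$, $T$, $d$, and the order of differencing.

We use two standard consequences of (1.1). For a linear combination $\mu$ of point evaluations, $\operatorname{var}\mu(Z)\asymp\|\mu\|^2_{H^{-\alpha/2}}$. Dually, for a data vector $v$,
$$\|v\|_*^2:=v^TK^{-1}v=\sup_\mu\frac{\mu(v)^2}{\operatorname{var}\mu(Z)}\asymp\min\{\|g\|_{H^{\alpha/2}}^2: g(x_j)=v_j\ \forall j\}, \tag{1.2}$$
where $\mu$ is supported on the sites. We identify a function with its vector of values when convenient.

For a symmetric positive definite preconditioner $P$, let $\kappa=\kappa(PK)$ be the ratio of the extreme eigenvalues of $PK$. A nonsingular filter $L$ corresponds to $P=L^TL$. After multiplying $P$ by a scalar,
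$$\kappa^{-1}\|v\|_*^2\le v^TPv\le\|v\|_*^2\quad\text{for all }v. \tag{1.3}$$

Section 2 answers the question on a line. Rescaled differencing is optimal in the worst case among all banded preconditioners, except at odd exponents, where none has a bound independent of the spacing. Section 3 finds the optimal rate, which is smaller, for space-filling sites in any dimension. Section 4 gives sharp constants for fractional Brownian motion.

Several earlier results are close to these. In the matched case, bounded conditioning for every order follows from the stability of B-splines [3, 4]. Bank and Scott [2] and Ainsworth, McLean, and Tran [1] used Sobolev inequalities to show that diagonal scaling removes the effect of local refinement of nondegenerate finite and boundary element meshes. Our upper bound in §2 uses their idea, and its case of first differences with diagonal scaling is essentially in [1]. The extension here is to every order, arbitrary sites, and arbitrary blocks. For regular grids, band Toeplitz preconditioners treat zeros of even order [5], and other orders are studied in [13]. Chen [6] adapted the Laplacian filter to scattered sites. To our knowledge, the optimal rates over all local preconditioners, the failure at odd exponents, and the worst-case constant in §4 are new.

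Our lower bounds concern preconditioners that couple only nearby sites. They do not apply to sparse multilevel constructions such as [8, 16], which also couple distant ones.

## 2. Filter for one-dimensional case

Let $0\le x_1<\dots<x_n\le T$ and $1\le\tau<n$. With brackets denoting divided differences, define
$$Y_j=[x_1,\dots,x_j]Z\quad(j\le\tau),\qquad Y_j=[x_{j-\tau},\dots,x_j]Z\quad(j>\tau).$$
For $\tau=1,2$, the variables with $j>\tau$ are those of [17] up to scaling. The first $\tau$ variables make the filter matrix $L$ nonsingular.

Put $\tilde K=LKL^T$. Split the indices into $m$ blocks of consecutive integers, let $D$ be the corresponding block diagonal part of $\tilde K$, and set
$$R=D^{-1/2}\tilde KD^{-1/2}.$$
When $m=n$, this is the correlation matrix of the $Y_j$.

**Theorem 2.1.** *Suppose (1.1) holds with $d=1$. If $|\alpha-2\tau|<1$, then for all sites and all partitions into $m$ blocks,*
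$$\kappa(R)\lesssim m^{|\alpha-2\tau|}.$$
*If $|\alpha-2\tau|\ge1$ and $n\ge\tau+2$ is fixed, the condition number of the correlation matrix is unbounded over the choice of sites.*

To compare differencing with other local methods, define
$$\kappa^*(n,w)=\sup_{x_1<\dots<x_n}\ \inf_P\ \kappa(PK),$$
where $P$ is positive definite and $P(j,l)=0$ for $|j-l|>w$. The matrix $P$ may depend on the sites and on $f$ in any way. By banded Cholesky factorization, this is the same as allowing every nonsingular filter whose rows each involve at most $w+1$ consecutive sites.

**Theorem 2.2.** *Suppose (1.1) holds with $d=1$ and $\alpha$ is not an odd integer. Let $2\tau$ be the even integer nearest to $\alpha$. Then*
$$\kappa^*(n,w)\asymp(n/w)^{|\alpha-2\tau|},\qquad \tau\le w<n.$$
*The upper bound is attained by $P=L^TD^{-1}L$ with blocks of size $w-\tau+1$, the last possibly shorter.*

Thus a bandwidth proportional to $n$ gives a bounded condition number. At odd exponents, even omitting the two corner entries of $P$ is too much.

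**Theorem 2.3.** *Suppose (1.1) holds with $d=1$ and $\alpha$ is an odd integer. If $n\ge(\alpha+3)/2$ and $w\le n-2$, then $\kappa^*(n,w)=\infty$.*

The proofs follow some preliminaries.

### 2.1. B-splines and fractional norms

Put $\sigma=\tau-\alpha/2$ and $\sigma_\pm=\max(\pm\sigma,0)$, and write
$$\|u\|_\sigma^2=\frac1{2\pi}\int|\omega|^{2\sigma}|\hat u(\omega)|^2\,d\omega .$$
A divided difference of order $\tau$, on sites spanning a length $W$, has the form $g\mapsto\frac1{\tau!}\int Mg^{(\tau)}$. The B-spline $M$ is a unimodal probability density on the span, bounded by $\tau/W$ [3]. If a combination of such differences is $\mu(g)=\frac1{\tau!}\int ug^{(\tau)}$, then (1.1) gives
$$\operatorname{var}\mu(Z)\lesssim\|u\|_\sigma^2. \tag{2.1}$$

For the rest of this subsection assume $|\sigma|<1/2$. For any interval $A$, the Fourier transform of $1_AM$ is bounded by $\min\{1,2\tau/(W|\omega|)\}$. Hence
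$$\|1_AM\|_\sigma^2\lesssim W^{-1-2\sigma}. \tag{2.2}$$

Let $M_j$ and $W_j$ belong to $Y_j$ for $j>\tau$, and let $u=\sum_{j>\tau}a_jM_j$. Let $A_j$ be the longest gap between consecutive sites in the support of $M_j$, so that $|A_j|\ge W_j/\tau$. The de Boor–Fix coefficient formula [4] gives
$$|a_j|\lesssim\sum_{r<\tau}W_j^{r+1}|u^{(r)}(\xi)|\quad\text{for any }\xi\in A_j.$$
On $A_j$, $u$ is a polynomial of degree less than $\tau$. Scaling and the equivalence of norms on such polynomials yield
$$a_j^2W_j^{-1-2\sigma}\lesssim\|1_{A_j}u\|_\sigma^2. \tag{2.3}$$

**Lemma 2.4.** *For $|\sigma|<1/2$ and all $a\in\mathbb R^n$,*
$$a^T\tilde Ka\asymp\sum_{j\le\tau}a_j^2+\Big\|\sum_{j>\tau}a_jM_j\Big\|_\sigma^2 .$$

*Proof.* Write $\sum a_jY_j=\mu(Z)$ and $\mu=\mu_0+\mu_1$, where $\mu_0$ collects the terms with $j\le\tau$. Norms of functionals are taken in $H^{-\alpha/2}$.

A divided difference of order $r$ of $e^{i\omega x}$ has modulus at most $|\omega|^r$. Since $\alpha>2\tau-1$, this gives $\|\mu_0\|^2\lesssim\sum_{j\le\tau}a_j^2$. Together with (2.1), it proves the upper bound.

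Fix $\chi\in C_c^\infty$ equal to 1 near $[0,T]$. For $j\le\tau$, applying $\mu$ to $\chi(x)\prod_{l<j}(x-x_l)$ gives $a_j$. Thus $|a_j|\lesssim\|\mu\|$, and so $\|\mu_1\|\lesssim\|\mu\|$. This controls the part of $\|u\|_\sigma$ from $|\omega|\ge1$.

For $|\omega|\le1$, apply $\mu_1$ to $\chi$ times the $\tau$-fold integral of $e^{-i\omega x}$ from 0. This gives $|\hat u(\omega)|\lesssim\|\mu\|$. Since $|\omega|^{2\sigma}$ is integrable near 0, the lower bound follows. ∎

The next lemma measures the cost of cutting a function into pieces.

**Lemma 2.5.** *Let $|\sigma|<1/2$, and let $I_1,\dots,I_m$ be disjoint bounded intervals. For compactly supported functions $u,u_b$ of bounded variation, with $u_b$ vanishing off $I_b$,*
$$\sum_b\|1_{I_b}u\|_\sigma^2\lesssim m^{2\sigma_+}\|u\|_\sigma^2, \tag{2.4}$$
$$\Big\|\sum_bu_b\Big\|_\sigma^2\lesssim m^{2\sigma_-}\sum_b\|u_b\|_\sigma^2. \tag{2.5}$$

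*Proof.* The case $\sigma=0$ is trivial. For $\sigma>0$, $\|u\|_\sigma^2$ is a constant multiple of $J_{\mathbb R}(u)$, where
$$J_I(u)=\int_I\int_I\frac{|u(x)-u(y)|^2}{|x-y|^{1+2\sigma}}\,dx\,dy .$$
For each pair $(x,y)$, at most two of the differences $u_b(x)-u_b(y)$ are nonzero. This proves (2.5).

Extension by zero is bounded from $H^\sigma(0,1)$ to $H^\sigma(\mathbb R)$ for $\sigma<1/2$ [10, Chapter 1, §11]. Subtracting the mean $\bar u_I$ and scaling gives
$$\|1_Iu\|_\sigma^2\lesssim J_I(u)+|I|^{1-2\sigma}\bar u_I^2\le J_I(u)+\|u\|_{L^q(I)}^2,\qquad \frac1q=\frac12-\sigma .$$
By Hölder's inequality, the sum over the $I_b$ is at most $J_{\mathbb R}(u)+m^{2\sigma}\|u\|_{L^q}^2$. The Sobolev inequality $\|u\|_{L^q}\lesssim\|u\|_\sigma$ now proves (2.4).

For $\sigma=-\gamma<0$ we use duality. For test functions $g_b$ and $g$, the case just proved gives
$$\sum_b\int_{I_b}ug_b\le\|u\|_\sigma\Big\|\sum_b1_{I_b}g_b\Big\|_\gamma\lesssim\|u\|_\sigma\Big(\sum_b\|g_b\|_\gamma^2\Big)^{1/2},$$
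$$\int g\sum_bu_b\le\sum_b\|u_b\|_\sigma\|1_{I_b}g\|_\gamma\lesssim m^\gamma\|g\|_\gamma\Big(\sum_b\|u_b\|_\sigma^2\Big)^{1/2}.$$
The first line uses (2.5) and then (2.4) for a single interval. Taking suprema proves both claims. ∎

### 2.2. Proof of Theorem 2.1

Suppose $|\sigma|<1/2$. The equivalence in Lemma 2.4 passes to block diagonal parts, so we may discard the first $\tau$ indices. This cannot increase the number of blocks. Write the blocks as $\{j_{b-1}+1,\dots,j_b\}$, and let $u_b$ be the part of $u=\sum a_jM_j$ from block $b$. It suffices to show that
$$m^{-2\sigma_+}\sum_b\|u_b\|_\sigma^2\lesssim\|u\|_\sigma^2\lesssim m^{2\sigma_-}\sum_b\|u_b\|_\sigma^2. \tag{2.6}$$

The functions $u_b$ and $u_{b'}$ live on disjoint intervals when $|b-b'|\ge\tau$. Applying (2.5) to each residue class of $b$ modulo $\tau$ proves the right inequality.

For the left one, let $I_1=(x_1,x_{j_1})$ and $I_b=(x_{j_{b-1}},x_{j_b})$ for $b>1$. The difference $u_b-1_{I_b}u$ is a sum of terms $\pm a_j1_AM_j$, where $A$ is an interval and the support of $M_j$ has an endpoint of $I_b$ in its interior. Each $b$ has at most $2\tau$ such terms, and each $j$ occurs for at most $2\tau$ values of $b$. Let $\mathcal J$ be the set of indices that occur. By (2.2) and (2.3),
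$$\sum_b\|u_b-1_{I_b}u\|_\sigma^2\lesssim\sum_{j\in\mathcal J}\|1_{A_j}u\|_\sigma^2 .$$
The right side involves at most $2\tau m$ gaps, each repeated at most $\tau$ times. Apply (2.4) to these gaps, and separately to the $I_b$. This proves (2.6).

Now suppose $\alpha\ge2\tau+1$. Take equally spaced sites with spacing $h\to0$. If $\alpha>2\tau+1$, dominated convergence shows that $\operatorname{var}Y_{\tau+1}$ has a positive limit while $\operatorname{var}(Y_{\tau+2}-Y_{\tau+1})\to0$. If $\alpha=2\tau+1$, the first variance diverges by Fatou's lemma, while the second is at most a constant times
$$\int\min\{h|\omega|,(h|\omega|)^{-1}\}^2\,\frac{d\omega}{|\omega|}=2. \tag{2.7}$$
In both cases the correlation of $Y_{\tau+1}$ and $Y_{\tau+2}$ tends to 1.

Finally suppose $\alpha\le2\tau-1$, so that $\tau\ge2$. Give $x_2,\dots,x_{\tau+1}$ spacing $h\to0$, keeping the other sites fixed and away from them. By (1.1), a difference of order $r$ on consecutive sites of this cluster has variance of order $1$, $\log(1/h)$, or $h^{\alpha-1-2r}$, according as $2r+1$ is less than, equal to, or greater than $\alpha$.

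Let $U=[x_2,\dots,x_{\tau+1}]Z$. The recurrence for divided differences writes $(x_{\tau+1}-x_1)Y_{\tau+1}-U$ and $(x_{\tau+2}-x_2)Y_{\tau+2}+U$ as bounded combinations of point values and cluster differences of order at most $\tau-2$. Their variances are $o(\operatorname{var}U)$, so the correlation tends to $-1$. ∎

### 2.3. Proof of Theorem 2.2

With the stated blocks, $L^TD^{-1}L$ has bandwidth at most $w$, and there are $O(n/w)$ blocks. The upper bound follows from Theorem 2.1.

The lower bound is trivial if $n<3w$. Otherwise put $m=\lfloor n/w\rfloor-1\asymp n/w$. We use small clusters of sites to prevent $P$ from linking one large gap with the next.

For $b=0,\dots,m$, place at least $w$ of the sites in the cluster $[bh,bh+\varepsilon]$, using all $n$ sites. We take $h$ small in terms of $m$, and then $\varepsilon$ small in terms of both. For $1\le b\le m$, define
$$g_b(x)=\int_{(b-1)h+\varepsilon}^{bh}\frac{(x-t)_+^{\tau-1}}{(\tau-1)!}\,dt .$$
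Let $p_b$ be the polynomial obtained by omitting the truncation. Then $g_b=0$ on the clusters before $b$, and $g_b=p_b$ on the others. Also $\|p_b\|_*\lesssim h$, by (1.2) applied to $\chi p_b$.

We claim that a sum $G=g_{b+1}+\dots+g_{b+r}$ satisfies
$$\|G\|_*\asymp(rh)^{1/2+\sigma}. \tag{2.8}$$

Since $G$ vanishes at the first $\tau$ sites, (1.2) and Lemma 2.4 give $\|G\|_*\lesssim\|G^{(\tau)}\|_{-\sigma}$. Now $G^{(\tau)}$ is the indicator of an interval of length $rh$, minus $r$ indicators of intervals of length $\varepsilon$. Because $\|1_I\|_{-\sigma}$ is a constant times $|I|^{1/2+\sigma}$, the upper bound in (2.8) holds for small $\varepsilon$.

For the lower bound, let $\mu$ be the divided difference on $\tau$ sites of cluster $b$ and one site of cluster $b+r$. Its B-spline puts mass $O(\varepsilon/h)$ on the clusters, so $\tau!\,\mu(G)\ge1/2$. By (2.1) and (2.2), $\operatorname{var}\mu(Z)\lesssim(rh)^{-1-2\sigma}$. Now (1.2) proves (2.8).

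Let $P$ have bandwidth $w$ and satisfy (1.3). For $b<b'$, the supports of the vectors $g_b-p_b$ and $g_{b'}$ are separated by the whole of cluster $b$. Therefore
$$|g_b^TPg_{b'}|=|p_b^TPg_{b'}|\le\|p_b\|_*\|g_{b'}\|_*\lesssim h^{1/2-\sigma}h^{1+2\sigma}.$$
With $G=g_1+\dots+g_m$, put
$$S_1=h^{-1-2\sigma}G^TPG,\qquad S_2=h^{-1-2\sigma}\sum_bg_b^TPg_b .$$
Since $\sigma<1/2$, we can choose $h$, independently of $P$, so that $|S_1-S_2|\le1$. On the other hand, (1.3) and (2.8) give
$$m^{1+2\sigma}/\kappa\lesssim S_1\lesssim m^{1+2\sigma},\qquad m/\kappa\lesssim S_2\lesssim m .$$
As $1+2\sigma>0$, these force both $\kappa\gtrsim m^{2\sigma}$ and $\kappa\gtrsim m^{-2\sigma}$. ∎

### 2.4. Proof of Theorem 2.3

Write $\alpha=2\tau+1$. By stationarity we may work in $[-T/2,T/2]$. Let $\chi\in C_c^\infty$ equal 1 near 0. As $t\to\infty$, the functions $x^\tau\chi(tx)$ stay bounded in $H^{\tau+1/2}$, by scaling, and tend to 0 in $L^2$. They therefore tend weakly to 0 in $H^{\tau+1/2}$, and by Mazur's lemma some convex combinations tend to 0 in norm. Thus there are functions of arbitrarily small norm and support that equal $x^\tau$ near 0.

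Given $\eta>0$, choose such a function $g_1$ of norm at most $\eta$, and choose $h\le T/2$ so that $g_1=x^\tau$ on $[-h,h]$. Choose a second one, $g_2$, of norm at most $\eta$ and supported in $(-h,h)$. Take $\varepsilon\le h/2$ so that $g_2=x^\tau$ on $[-\varepsilon,\varepsilon]$.

Put $x_1=-h$ and $x_n=h$, and put the other sites in $[-\varepsilon,\varepsilon]$. In terms of coordinate vectors, the data of $g_1-g_2$ are $v=(-h)^\tau e_1+h^\tau e_n$. Since $P(1,n)=0$, (1.2) and (1.3) give
$$\eta^2\gtrsim v^TPv\ge h^{2\tau}P(n,n)\ge\kappa^{-1}\|h^\tau e_n\|_*^2 .$$

Let $\mu=[x_2,\dots,x_{\tau+1},x_n]-[x_1,\dots,x_{\tau+1}]$. Then $\mu(h^\tau e_n)\ge(2/3)^\tau$. The two B-splines involved have integral 1, and their supports lie in $[-h,h]$ and have length at least $h/2$. The Fourier transform of their difference is thus $O(\min\{h|\omega|,(h|\omega|)^{-1}\})$. By (2.1) and (2.7), $\operatorname{var}\mu(Z)\lesssim1$.

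Hence $\|h^\tau e_n\|_*\gtrsim1$ and $\kappa\gtrsim\eta^{-2}$. Since $\eta$ was arbitrary, the theorem follows. ∎

## 3. Preconditioner for d-dimensional case

The unfavorable sites of §2 leave most of the domain empty. Space-filling sites permit a better rate. Write
$$s=\alpha/2=\ell+\theta,\qquad \ell\text{ an integer},\quad 0<\theta<1 .$$

A calculation on a regular one-dimensional grid suggests what to expect. Take $\ell$ differences, followed by the incomplete difference $Y_j-(1-\varepsilon)Y_{j-1}$. The squared gain is comparable to $\omega^{2\ell}(\omega^2+\varepsilon^2)$. With $\varepsilon=n^{-\theta}$, its ratio to $\omega^\alpha$ varies over $1/n\le\omega\le1$ by a factor of order $n^{2\theta(1-\theta)}$. We show that this exponent is optimal, and that it can be attained in every dimension without a grid.

Say that $P$ has *range* $\rho$ if $P(j,l)=0$ whenever $\|x_j-x_l\|_\infty>\rho$. Let $\Omega=[0,T]^d$, $m=\lceil4T/\rho\rceil$, and $h=T/m$. For $i\in\{0,\dots,m\}^d$, let $E_i$ restrict a vector to the sites in the window
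$$Q_i=(hi+[-2h,2h]^d)\cap\Omega.$$
Let the columns of $V$ be the monomials in $x/T$ of degree at most $\ell$, evaluated at the sites. Define
$$P_\rho=\sum_iE_i^T\big[E_i(K+m^dVV^T)E_i^T\big]^{-1}E_i. \tag{3.1}$$
This matrix has range $\rho$. It is a one-level additive Schwarz preconditioner [19], formed after adding to $Z$ a random polynomial whose variance is comparable to the number of windows.

**Theorem 3.1.** *Suppose (1.1) holds and $\alpha$ is not an even integer. There is $c_0=c_0(\alpha,d)>0$ with the following property. If $0<\rho\le T$ and every point of $\Omega$ is within $c_0\rho$ of a site, then*
$$\kappa(P_\rho K)\lesssim(T/\rho)^{2\theta(1-\theta)}\lesssim\kappa(PK)$$
*for every positive definite $P$ of range $\rho$.*

No separation of the sites is assumed, and odd $\alpha$ is allowed. On a regular grid of $n$ sites, with $\rho$ a sufficiently large fixed multiple of the spacing, the optimal order is $n^{2\theta(1-\theta)/d}$. For the exponential covariance in the plane, this is $n^{1/4}$.

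### 3.1. Proof of Theorem 3.1

Take $T=1$. For a box $A$, put
$$[g]_A^2=\sum_{|\beta|=\ell}\int_A\int_A\frac{|\partial^\beta g(x)-\partial^\beta g(y)|^2}{\|x-y\|^{d+2\theta}}\,dx\,dy,$$
$$N_A(g)^2=[g]_A^2+\sum_{|\beta|\le\ell}h^{2|\beta|-2s}\|\partial^\beta g\|_{L^2(A)}^2 .$$
Let $A$ be a window $Q_i$ or a box $B_i=(hi+[-h,h]^d)\cap\Omega$. After dilation by $1/h$ these have finitely many shapes, and $N_A$ becomes a multiple of the $H^s$ norm. The following facts therefore hold with uniform constants.

(a) If $p$ is the polynomial of degree at most $\ell$ with $\int_A\partial^\beta(g-p)=0$ for all $|\beta|\le\ell$, then $N_A(g-p)\lesssim[g]_A$. This is the Poincaré inequality.

(b) A function $g$ on $A$ has an extension to $\mathbb R^d$ with $H^s$ norm $\lesssim N_A(g)$.

(c) If $g$ vanishes at the sites in $A$ and $c_0$ is small, then $N_A(g)\lesssim[g]_A$.

Fact (c) is a standard sampling inequality; compare [14]. To see it, dilate and take $p$ from (a). Since $s>d/2$, we have $|g-p|\lesssim[g]_A$ pointwise, so $|p|\lesssim[g]_A$ at the sites. For small $c_0$, Markov's inequality extends this bound to the whole box.

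*Upper bound.* Let $q_i$ be the contribution of window $i$ to $v^TP_\rho v$. The variational formula for the inverse of a sum, together with (1.2), gives
$$q_i\asymp\min\{\|g\|_{H^s}^2+h^d|p|^2:\ g+p=v\text{ at the sites in }Q_i\}. \tag{3.2}$$
Here $p$ has degree at most $\ell$, and $|p|$ is the Euclidean norm of its coefficients.

Let $g$ interpolate $v$ with minimal $H^s$ norm, and take $p$ from (a) on $Q_i$. Its coefficients solve a triangular system with bounded inverse, whose right side consists of the means of the $\partial^\beta g$. Thus $h^d|p|^2\lesssim\|g\|^2_{H^\ell(Q_i)}$. By (a) and (b),
$$q_i\lesssim[g]_{Q_i}^2+\|g\|_{H^\ell(Q_i)}^2.$$
The windows have bounded overlap, so
$$v^TP_\rho v\lesssim\|v\|_*^2. \tag{3.3}$$

Conversely, let $G_i=g+p$ be a minimizer in (3.2). Then $[G_i]_{Q_i}^2+\|G_i\|^2_{H^\ell(Q_i)}\lesssim q_i$. Take a smooth partition of unity $\varphi_i(x)=\varphi(x/h-i)$, with $\varphi$ supported in $(-1,1)^d$. The function $G=\sum\varphi_iG_i$ interpolates $v$, and on $B_i$,
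$$G=G_i+\sum_{\|i'-i\|_\infty\le1}\varphi_{i'}(G_{i'}-G_i).$$
For these $i'$ we have $B_i\subset Q_{i'}$, so $G_{i'}-G_i$ vanishes at the sites in $B_i$. Multiplication by $\varphi_{i'}$ is bounded in the norm $N_{B_i}$. Fact (c) now gives
$$\|G\|_{H^\ell(\Omega)}^2+\sum_i[G]_{B_i}^2\lesssim v^TP_\rho v. \tag{3.4}$$

Any two points of $\Omega$ with $\|x-y\|_\infty\le h$ lie in a common $B_i$. Thus (3.4) controls the part of $[G]_\Omega^2$ from such pairs.

To control the rest, extend each $u=\partial^\beta G$, $|\beta|=\ell$, to an even, 2-periodic function of every coordinate. Folding back onto $\Omega$ does not increase distances, so the integral over close pairs in one period grows by at most a constant factor. In terms of Fourier coefficients, (3.4) gives
$$\sum_\omega\big(1+\min\{h^{2-2\theta}\|\omega\|^2,\|\omega\|^{2\theta}\}\big)|\hat u(\omega)|^2\lesssim v^TP_\rho v .$$
Since $1+t\ge t^\theta$, the weight is at least $h^{2\theta(1-\theta)}\|\omega\|^{2\theta}$. Hence $\|G\|^2_{H^s(\Omega)}\lesssim h^{-2\theta(1-\theta)}v^TP_\rho v$. Extend $G$ to $\mathbb R^d$ and use (1.2). With (3.3) and $h\asymp\rho$, this proves the upper bound.

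*Lower bound.* Since $\kappa\ge1$, we may assume $\rho$ is small. Normalize $P$ as in (1.3), which also holds for complex vectors. For real $\omega$, let $e_\omega(x)=\exp(i\omega x^{(1)})$, where $x^{(1)}$ is the first coordinate, and put
$$F(\omega)=e_\omega^*Pe_\omega .$$
This is an even exponential sum with frequencies in $[-\rho,\rho]$. Multiplying $e_\omega$ by a cutoff in (1.2) shows that $0\le F(\omega)\lesssim(1+|\omega|)^\alpha$.

The function $\rho^\alpha F(t/\rho)$ has frequencies in $[-1,1]$ and is $O((1+|t|)^\alpha)$. It is reproduced by convolution with a fixed Schwartz function, so each of its derivatives is $O(1)$ on $[-1,1]$. Thus
$$|F^{(2\ell+2)}(\omega)|\lesssim\rho^{2-2\theta}\quad\text{for }|\omega|\le1/\rho.$$
The Taylor polynomial of $F$ of degree $2\ell+1$ at 0 is even, so its degree is at most $2\ell$. It is bounded on $[-1,1]$, so its coefficients are bounded. Consequently
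$$F(\omega)\lesssim\omega^{2\ell}(1+\rho^{2-2\theta}\omega^2),\qquad1\le\omega\le1/\rho. \tag{3.5}$$

Fix $\omega=\rho^{\theta-1}$, and let $g$ interpolate $e_\omega$ at the sites. Summing (c) over the $B_i$ gives
$$\|g-e_\omega\|_{L^2(\Omega)}\lesssim\rho^s(\|g\|_{H^s}+\omega^s).$$
Take a smooth $\chi$ supported in $\Omega$ with integral 1. Since $\|\chi e_\omega\|_{H^{-s}}\lesssim\omega^{-s}$,
$$1=\int\chi\bar e_\omega g+\int\chi\bar e_\omega(e_\omega-g)\lesssim\omega^{-s}\|g\|_{H^s}+\rho^{\theta s}.$$
For small $\rho$, this forces $\|e_\omega\|_*^2\gtrsim\omega^\alpha$. By (1.3) and (3.5),
$$\kappa\gtrsim\omega^\alpha/F(\omega)\gtrsim\omega^{2\theta}=\rho^{-2\theta(1-\theta)}.\qquad∎$$

## 4. Sharp constants for fractional Brownian motion

The model case for first differences is fractional Brownian motion $B$ with index $H\in(0,1)$, for which $\alpha=2H+1$ and $\sigma=1/2-H$. Let $R_n$ be the correlation matrix of its $n$ increments over sites $x_0<\dots<x_n$. Define
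$$b_H=\Gamma(2H+1)\sin\pi H,\qquad \lambda_H=8b_H\pi^{-\alpha}(1-2^{-\alpha})\zeta(\alpha),\qquad \mu_H=b_H(2\pi)^{1-2H}\frac{\Gamma(1-H)}{\Gamma(H)} .$$

**Theorem 4.1.** *Let $H\ne1/2$. For all sites, every eigenvalue of $R_n$ lies between $\lambda_H$ and $\mu_Hn^{2H-1}$. As $n\to\infty$,*
$$\sup_{x_0<\dots<x_n}\kappa(R_n)\sim\begin{cases}(\mu_H/\lambda_H)\,n^{2H-1},&H>1/2,\\(\lambda_H/\mu_H)\,n^{1-2H},&H<1/2.\end{cases}$$

The two ends of the spectrum are approached by different designs. Equal spacing approaches $\lambda_H$, while quantiles of a truncated Cauchy distribution approach the other bound. For $H>1/2$, $\lambda_H$ is the best constant valid for all $n$ in the increment form of local nondeterminism [15].

The proof combines two known tools. One is comparison with a Dirichlet Laplacian, as in [12]; it is related to the chessboard estimates of [7]. The other is Lieb's sharp inequality [9], whose non-sharp form was applied to fractional Brownian integrals in [11].

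### 4.1. Proof of Theorem 4.1

Let $I_j=(x_{j-1},x_j)$ and $u=\sum a_j|I_j|^{-H}1_{I_j}$. The spectral representation of $B$ gives
$$a^TR_na=b_H\|u\|_\sigma^2=b_H\langle u,(-\Delta)^\sigma u\rangle .$$

Let $\Delta_0$ be the Laplacian on $\mathbb R$ with a Dirichlet condition at every site. Then $(t-\Delta_0)^{-1}\le(t-\Delta)^{-1}$ for $t>0$. By the resolvent formulas for fractional powers, replacing $\Delta$ by $\Delta_0$ increases the form if $\sigma>0$ and decreases it if $\sigma<0$. Sine expansion on each $I_j$ gives
$$b_H\langle u,(-\Delta_0)^\sigma u\rangle=b_H\sum_ja_j^2\sum_{l\ge1\text{ odd}}8(\pi l)^{2\sigma-2}=\lambda_H\|a\|^2 .$$
This is the first bound.

Lieb's theorem and its dual state that
$$b_H\|u\|_\sigma^2\le\mu_H\|u\|_{L^{1/H}}^2\quad(H>1/2), \tag{4.1}$$
with the reverse inequality for $H<1/2$. In both cases equality holds for $U(x)=(1+x^2)^{-H}$. For our step function, $\|u\|_{L^{1/H}}=\|a\|_{\ell^{1/H}}$. Hölder's inequality compares the square of this norm with $n^{2H-1}\|a\|^2$ in the required direction, with equality when the $a_j$ are equal. This is the second bound.

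It remains to prove sharpness. For equal spacing, $R_n$ is Toeplitz with symbol
$$b_H|e^{i\omega}-1|^2\sum_{l\in\mathbb Z}|\omega+2\pi l|^{-\alpha}.$$
The symbol is integrable and is continuous at $\pi$, where it equals $\lambda_H$. By Fejér's theorem, the Rayleigh quotient of the alternating vector tends to $\lambda_H$.

For the other end, let $U_r=1_{[-r,r]}U$. By (2.4) with $m=1$ and the density of $C_c^\infty$, we have $\|U_r-U\|_\sigma\to0$ as $r\to\infty$. So $U_r$ nearly gives equality in (4.1) for large $r$.

Divide $[-r,r]$ into $n$ intervals of equal mass under $U^{1/H}=(1+x^2)^{-1}$. On each, let $u_n^{1/H}$ be the mean of $U^{1/H}$. The coefficients $a_j$ of $u_n$ are then equal. Moreover, $u_n\to U_r$ uniformly with uniformly bounded variation, so $\|u_n-U_r\|_\sigma\to0$ by dominated convergence of the Fourier transforms. The Rayleigh quotient, divided by $n^{2H-1}$, thus has a limit arbitrarily close to $\mu_H$.

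Finally, use $n-\lfloor\sqrt n\rfloor$ increments of this design, followed by $\lfloor\sqrt n\rfloor$ equal increments. Both Rayleigh quotients then occur in the same matrix. Let $n\to\infty$ and then $r\to\infty$. By self-similarity and stationarity of the increments, the sites can be moved into $[0,T]$. ∎

## 5. Conclusions

Under (1.1), the indifference of difference filters to the spacing of sites on a line survives any mismatch $|\alpha-2\tau|<1$, provided the output is rescaled. The cost is a factor $n^{|\alpha-2\tau|}$, and no filter of fixed bandwidth has a smaller worst-case order. The odd integers, including the two exponents tried in [17], are exactly the exponents at which no fixed bandwidth gives a bound in terms of $n$ alone. For space-filling sites in any dimension, the optimal exponent for preconditioners of limited range is $2\theta(1-\theta)$, and (3.1) attains it.

The constants in §§2 and 3 have not been tracked in $\alpha$, and (3.1) has not been tested numerically. It also remains open how the optimal condition number at an odd exponent depends on the smallest gap.
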